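\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\hh}{\hat H}
\newcommand{\tg}{\tilde g}
\DeclareMathOperator{\tr}{tr}

\title{OverSketched Newton: A Short Proof of Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
OverSketched Newton, due to Gupta, Kadhe, Courtade, Mahoney and Ramchandran, approximates the Hessian by a stack of Count-Sketches. Its main guarantee is a global linear rate for a class of convex objectives whose Hessians may be singular. We give a short proof of this theorem, and of its two strongly convex companions, with sketch sizes of the same order and rates at least as good. The proof includes the sparse subspace embedding theorem that the original analysis quotes. We obtain the embedding by inserting the rows of the data one at a time and applying Freedman's inequality twice. The sketched Hessian then has exactly the range of the true one, and the linear rate follows by expanding a square.
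\end{abstract}

\section{Introduction}

Serverless platforms supply thousands of small workers, but communication is slow and a few workers usually finish late. This favors optimization methods that take few iterations and can discard late results. Gupta et al.~\cite{osn} designed OverSketched Newton for this setting. The method builds an approximate Hessian from independent sparse blocks, some of which may be dropped.

Three guarantees are given in \cite{osn}. Two concern strongly convex objectives and have a familiar form. The third, Theorem 3.3 there, is the principal theoretical contribution. It shows that the gradient norm decreases linearly for \emph{weakly convex} objectives, meaning convex but not necessarily strongly convex, under regularity assumptions on the Hessian.

The original proof has two parts. The probabilistic part is quoted from Nelson and Nguyen~\cite{nn}, who expand a high trace moment as a sum over multigraphs and bound its terms using edge-disjoint spanning trees. The deterministic part uses Weyl's inequality, a Lipschitz estimate for $\nabla^2f\,\nabla f$, and a comparison of the singular subspaces of the true and sketched Hessians.

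\subsection{Main Contributions}

We replace both parts.

{\bf The sketching error is a martingale.} Adding $\pm u$ to a hash bucket that holds $z$ creates the error $\pm(zu^T+uz^T)$. Its size is controlled by one bucket. Its variance is controlled by the Gram matrix of all the buckets, which is the matrix being estimated. Stopping when either becomes large therefore supplies both hypotheses of the matrix Freedman inequality. This proves the upper and lower embedding bounds together, in about a page, with no graph counting, decoupling or nets (Lemma~\ref{lem:embed}).

{\bf The range of the Hessian does not move.} The embedding says that $(1-\epsilon)H\preceq\hh\preceq(1+\epsilon)H$, so the two matrices have the same range. The pseudo-inverse is an ordinary inverse on that range, and there are no subspaces to compare. The weakly convex theorem reduces to the computation in Section~\ref{sec:weak}, which also removes a condition-number factor from the original rate.

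Apart from textbook calculus and linear algebra, the only result we quote is Freedman's inequality for general matrix martingales. No lemma of \cite{osn} and no theorem about sketches is used.

\subsection{Related Work}

{\bf Approximate Newton Methods:} The strongly convex theory is well established \cite{pw,rm}. Our proofs of Theorems~\ref{thm:global} and~\ref{thm:local} are the standard deductions from a spectral approximation, and we claim no novelty for them. The pseudo-inverse step, the line search on $\|\nabla f\|^2$, Assumptions 5 and 6 below, and the outline of the descent argument come from Newton-MR~\cite{mr}. Liu and Roosta~\cite{lr} analyze Newton-MR under general additive Hessian errors and observe that rank-preserving errors are especially stable. Their more general setting calls for subspace perturbation bounds of Davis--Kahan type, which are not needed here.

{\bf Sparse Subspace Embeddings:} Once stragglers are removed, OverSketch~\cite{os} is the block construction of Kane and Nelson~\cite{kn}, now also called SparseStack. Up to constants, Lemma~\ref{lem:embed} is due to Nelson and Nguyen~\cite{nn}; our contribution is its proof. The simplest earlier proof that we know, and the closest to ours, is Cohen's~\cite{cohen}. It combines decoupling, tail bounds and trace inequalities in a tailored matrix Chernoff argument. With a stopping time, we can work on the error matrix itself and use a standard inequality unchanged. Cohen's result is sharper: the constant $C$ in \eqref{eq:size} grows quadratically in $1/\mu$, and his grows linearly. The theorems of \cite{osn} leave this constant unspecified. Heidary~\cite{heidary} recently reached the optimal sketch dimension by a tensor-product moment method. That theorem uses order $\epsilon^{-1}\log d$ blocks, whereas \cite{osn} requires a number of blocks independent of $d$.

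{\bf Stopped Matrix Martingales:} The matrix Freedman inequality is due to Oliveira~\cite{oliveira} and, in the form used here, Tropp~\cite{tropp}. We borrow the device of freezing a matrix martingale when its approximation first fails from work on graph sparsification \cite{ks,kpps}. Bounding the bucket loads before the collision error is a step familiar from Dasgupta, Kumar and Sarl\'os~\cite{dks}.

\section{Newton's Method: Setting and Notation}

Let $f:\R^d\to\R$ be convex and bounded below. At an iterate $w_t$, write
\[
g_t=\nabla f(w_t),\qquad H_t=\nabla^2f(w_t)=A_t^TA_t,\qquad A_t\in\R^{n\times d}.
\]
Newton's method moves along $-H_t^{-1}g_t$ and measures progress by $f$. Newton-MR allows $H_t$ to be singular. It moves along $-H_t^\dagger g_t$, where $\dagger$ denotes the Moore--Penrose inverse, and measures progress by $\|\nabla f\|^2$. Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and $\preceq$ is the semidefinite order.

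\section{OverSketched Newton}

{\bf The sketch:} A Count-Sketch is an $n\times b$ matrix with independent rows, each uniform among the $2b$ signed standard basis vectors. At iteration $t$ the method draws $(1+\zeta)N$ fresh independent Count-Sketches, where the constant $\zeta$ is the straggler tolerance. It keeps $N$ of them, selected independently of their entries, and forms
\begin{equation}\label{eq:sketch}
S_t=\frac1{\sqrt N}\big(S_t^{(1)},\dots,S_t^{(N)}\big),\qquad \hh_t=A_t^TS_tS_t^TA_t .
\end{equation}
This is the model analyzed in \cite[Lemma 6.1]{osn}.\footnote{An implementation may keep different blocks for different tiles of $\hh_t$. The result is then not of the form \eqref{eq:sketch}, and neither the analysis in \cite{osn} nor ours covers it.}

Fix $\mu,\tau>0$. For an accuracy $\epsilon\in(0,1)$, we require
\begin{equation}\label{eq:size}
N\ge\frac C\epsilon,\qquad b\ge\frac{d^{1+\mu}}\epsilon,\qquad\text{where } C=2\max\Big\{13,\;1+\frac{\tau+2}\mu\Big\}^2 .
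\end{equation}
This makes explicit the hypothesis of \cite{osn}, which asks for $\Theta_\mu(1/\epsilon)$ blocks and $\Omega(d^{1+\mu}/\epsilon^2)$ columns in total. Indeed, \eqref{eq:size} holds if the number of blocks drawn lies between $(1+\zeta)C/\epsilon$ and $C'/\epsilon$ and they have at least $C'd^{1+\mu}/\epsilon^2$ columns in total.

{\bf The update:} Put $p_t=-\hh_t^\dagger g_t$ and $w_{t+1}=w_t+\alpha_tp_t$. Fix $\beta\in(0,1/2]$. For strongly convex $f$, the line search takes $\alpha_t$ to be the largest $a\in[0,1]$ with
\begin{equation}\label{eq:ls1}
f(w_t+ap_t)\le f(w_t)+a\beta\,p_t^Tg_t .
\end{equation}
For weakly convex $f$, it takes the largest $a\in[0,1]$ with
\begin{equation}\label{eq:ls2}
\|\nabla f(w_t+ap_t)\|^2\le\|g_t\|^2+2a\beta\,p_t^T\hh_tg_t .
\end{equation}
Both maxima exist, since the conditions are closed and hold at $a=0$.

\subsection{Convergence Guarantees}

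Assumptions and theorems are numbered as in \cite{osn}. A probability for a single step refers to the sketch drawn at that step, conditionally on any history.

{\bf Assumptions:} For all $w,w'\in\R^d$,
\begin{enumerate}
\item $f$ is twice differentiable at $w$;
\item $\nabla^2f(w)\succeq kI$, where $k>0$;
\item $\nabla^2f(w)\preceq MI$;
\item $\|\nabla^2f(w)-\nabla^2f(w')\|\le L\|w-w'\|$.
\end{enumerate}
Under Assumption 2, let $w^*$ be the unique minimizer of $f$.

\begin{theorem}[\textbf{Strongly convex $f$, global rate}]\label{thm:global}
Suppose that Assumptions 1--3 and \eqref{eq:size} hold, and choose $\alpha_t$ by \eqref{eq:ls1}. From any $w_t$, with probability at least $1-d^{-\tau}$, we have $\alpha_t\ge\min\{1,\,2(1-\beta)(1-\epsilon)k/M\}$ and
\[
f(w_{t+1})-f(w^*)\le\Big(1-\frac{2\alpha_t\beta k}{M(1+\epsilon)}\Big)\big(f(w_t)-f(w^*)\big).
\]
\end{theorem}

The proof is in Section~\ref{sec:global}. The minimum with $1$ is omitted in \cite{osn}, but it is forced by the constraint $\alpha_t\le1$.

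\begin{theorem}[\textbf{Strongly convex $f$, local rate}]\label{thm:local}
Suppose that Assumptions 1, 2 and 4 hold, and let $\gamma\le\Lambda$ be the extreme eigenvalues of $\nabla^2f(w^*)$. Let \eqref{eq:size} hold with $\epsilon\le\gamma/(8\Lambda)$. Take unit steps from a point with $\|w_0-w^*\|\le\gamma/(8L)$. For each $T\ge1$, with probability at least $1-Td^{-\tau}$,
\[
\|w_{t+1}-w^*\|\le\frac{2L}{3\gamma}\|w_t-w^*\|^2+\frac{3\epsilon\Lambda}{2\gamma}\|w_t-w^*\|\qquad(t=0,1,\dots,T).
\]
\end{theorem}

The proof is in Section~\ref{sec:local}. The original statement has the larger constants $25/8$ and $5$ in place of $2/3$ and $3/2$.

For the main theorem, strong convexity gives way to two weaker conditions.

{\bf Assumptions:} There are $\eta>0$ and $\nu\in(0,1]$ such that, for all $w\in\R^d$,
\begin{enumerate}\setcounter{enumi}{4}
\item every nonzero eigenvalue of $\nabla^2f(w)$ is at least $\eta$;
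\item the orthogonal projection of $\nabla f(w)$ onto the range of $\nabla^2f(w)$ has squared norm at least $\nu\|\nabla f(w)\|^2$.
\end{enumerate}
We take $\eta\le M$. Otherwise Assumptions 3, 5 and 6 force $\nabla f\equiv0$, and there is nothing to prove.

\begin{theorem}[\textbf{Weakly convex $f$, global rate}]\label{thm:weak}
Suppose that Assumptions 1 and 3--6 hold, and let \eqref{eq:size} hold with $\epsilon\le(1-\beta)\eta/(2M)$. Start from any $w_0$, choose the steps by \eqref{eq:ls2}, and set
\[
Q=L\|g_0\|+M^2,\qquad \bar\alpha=\frac\eta{2Q}\big[(1-\beta)\eta-2\epsilon M\big].
\]
At every iterate, with probability at least $1-d^{-\tau}$,
\begin{equation}\label{eq:rate}
\|g_{t+1}\|^2\le(1-2\beta\bar\alpha\nu)\,\|g_t\|^2 .
\end{equation}
\end{theorem}

The proof is in Section~\ref{sec:weak}.

\begin{remark}
Theorem 3.3 of \cite{osn} assumes $\epsilon\le(1-\beta)\nu\eta/(2M)$ and concludes that
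\[
\|g_{t+1}\|^2\le\Big(1-2\beta\alpha\nu\,\frac{(1-\epsilon)\eta}{(1+\epsilon)M}\Big)\|g_t\|^2,
\qquad \alpha=\frac\eta{2Q}\big[(1-\beta)\nu\eta-2\epsilon M\big].
\]
This follows from \eqref{eq:rate}, because $\nu\le1$, $0\le\alpha\le\bar\alpha$ and $\eta\le M$.
\end{remark}

\section{Proofs}

We first state the one result that we quote.

{\bf Matrix Freedman inequality} \cite[Theorem 3.1]{tropp}{\bf:} Let $(Y_\ell)$ be a martingale of symmetric $D\times D$ matrices with $Y_0=0$. Suppose that its increments satisfy $\|X_\ell\|\le R$ and $\sum_\ell\E[X_\ell^2\mid\text{past}]\preceq vI$ almost surely. Then, for $s>0$,
\[
\mathbb P\{\exists\ell:\lambda_{\max}(Y_\ell)\ge s\}\le D\exp\Big(-\frac v{R^2}\,h\Big(\frac{Rs}v\Big)\Big),\qquad h(x)=(1+x)\log(1+x)-x .
\]
Apply this to $\pm Y_\ell$ with $s=qR$, and use $h(x)\ge x\log(x/\e)$. For every $q>0$ we get
\begin{equation}\label{eq:freedman}
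\mathbb P\{\exists\ell:\|Y_\ell\|\ge qR\}\le2D\Big(\frac{\e v}{qR^2}\Big)^q .
\end{equation}

\begin{lemma}\label{lem:embed}
Fix $A\in\R^{n\times d}$, and draw $S$ as in \eqref{eq:sketch} with sizes satisfying \eqref{eq:size}. Put $H=A^TA$ and $\hh=A^TSS^TA$. With probability at least $1-\frac12d^{-\tau}$,
\begin{equation}\label{eq:embed}
(1-\epsilon)H\preceq\hh\preceq(1+\epsilon)H .
\end{equation}
\end{lemma}

\begin{proof}
Let $U=A(H^\dagger)^{1/2}$. Then $A=UH^{1/2}$, so it suffices to show that $\|U^TSS^TU-U^TU\|\le\epsilon$. Since $U^TU$ is an orthogonal projector, the rows $u_1,\dots,u_n\in\R^d$ of $U$ satisfy
\begin{equation}\label{eq:rows}
\sum_ju_ju_j^T\preceq I,\qquad\sum_j\|u_j\|^2\le d,\qquad\|u_j\|\le1 .
\end{equation}
Define $q>0$ by $2q^2=\epsilon N$.

Call the $Nb$ columns of $\sqrt N\,U^TS$ \emph{buckets}, and build them from zero in $n$ rounds. Round $j$ has $N$ steps. Its $i$th step adds $\sigma u_j$, with a fresh uniform sign $\sigma$, to a uniformly random bucket of block $i$. Let $G$ be the current sum of $zz^T$ over all buckets $z$. A step that hits a bucket holding $z$ increases $G$ by $u_ju_j^T+X$, where
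\[
X=\sigma\,(zu_j^T+u_jz^T).
\]
The signs make the running sum $Y$ of the matrices $X$ a martingale. At all times $G\preceq NI+Y$, and at the end $Y=N(U^TSS^TU-U^TU)$. We show that $\|Y\|$ is unlikely ever to reach $\epsilon N$.

\emph{The buckets stay small.} A fixed bucket is a vector martingale. By \eqref{eq:rows}, its increments have norm at most $1$, and their conditional mean squared norms sum to at most $d/b$. Identify a vector $x$ with the symmetric matrix $\left(\begin{smallmatrix}0&x^T\\x&0\end{smallmatrix}\right)$, which has norm $\|x\|$. Then \eqref{eq:freedman} applies with $D=d+1\le2d$, $R=1$ and $v=d/b$. The probability that some bucket ever reaches norm $q$ is therefore at most
\[
\delta_1=4d\,Nb\,\Big(\frac{\e d}{qb}\Big)^q .
\]

\emph{The error stays small.} Freeze $Y$ as soon as some bucket has norm at least $q$ or $\|Y\|\ge\epsilon N$. The increments of the stopped martingale have norm at most $R=2q$. For the variance, the inequality $\|x+y\|^2\le2\|x\|^2+2\|y\|^2$ gives
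\[
X^2\preceq2\|u_j\|^2zz^T+2\|z\|^2u_ju_j^T .
\]
Suppose that $Y$ is not yet frozen when round $j$ begins. The value $G_j$ of $G$ at that moment satisfies $G_j\preceq2NI$. During the round each block is untouched until its own step, so the conditional means of $zz^T$ at the $N$ steps sum to $G_j/b$. Freezing only removes terms. Hence the round contributes at most
\[
\frac2b\Big(\|u_j\|^2G_j+\tr(G_j)\,u_ju_j^T\Big)\preceq\frac{4N}b\Big(\|u_j\|^2I+d\,u_ju_j^T\Big)
\]
to the sum of conditional variances. By \eqref{eq:rows} we may take $v=8Nd/b$. Since $qR=\epsilon N$, inequality \eqref{eq:freedman} shows that the stopped martingale reaches norm $\epsilon N$ with probability at most
\[
\delta_2=2d\,\Big(\frac{4\e d}{q\epsilon b}\Big)^q .
\]

Outside these two events $Y$ is never frozen, and so it ends with $\|Y\|<\epsilon N$. Finally, \eqref{eq:size} gives $d/b\le\epsilon d^{-\mu}$, $q\ge13$ and $\mu(q-1)\ge\tau+2$. Using $N=2q^2/\epsilon$, $\epsilon<1$ and $8q^2\le4^q$, we obtain
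\[
\delta_1+\delta_2\le\Big[8q^2\Big(\frac\e q\Big)^q+2\Big(\frac{4\e}q\Big)^q\Big]d^{\,2-\mu(q-1)}
\le3\Big(\frac{4\e}{13}\Big)^{13}d^{-\tau}\le\frac12d^{-\tau}.\qedhere
\]
\end{proof}

The rest of the argument uses the sketch only through \eqref{eq:embed}. We drop the subscript $t$ from $w,g,p,H,\hh$ and record two elementary facts. First, the kernel of a positive semidefinite matrix is the zero set of its quadratic form. Thus \eqref{eq:embed} implies
\begin{equation}\label{eq:range}
\operatorname{Range}\hh=\operatorname{Range}H,\qquad\|\hh-H\|\le\epsilon\|H\| .
\end{equation}
Second, under Assumption 4, the averaged Hessian $\bar H=\int_0^1\nabla^2f(w+sx)\,ds$ satisfies
\begin{equation}\label{eq:taylor}
\nabla f(w+x)=g+\bar Hx,\qquad\|\bar H-H\|\le\tfrac L2\|x\| .
\end{equation}

\subsection{Proof of Theorem \ref{thm:global}}\label{sec:global}

Assume \eqref{eq:embed}. We have $f(w+ap)\le f(w)+ap^Tg+\frac12Ma^2\|p\|^2$ and $-p^Tg=p^T\hh p\ge(1-\epsilon)k\|p\|^2$. So \eqref{eq:ls1} holds whenever $0\le a\le2(1-\beta)(1-\epsilon)k/M$, which gives the bound on $\alpha_t$. Strong convexity gives $\|g\|^2\ge2k(f(w)-f(w^*))$, and therefore
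\[
f(w)-f(w_{t+1})\ge\alpha_t\beta\,g^T\hh^{-1}g\ge\frac{\alpha_t\beta\|g\|^2}{M(1+\epsilon)}\ge\frac{2\alpha_t\beta k}{M(1+\epsilon)}\big(f(w)-f(w^*)\big).
\]
This is the stated rate.\qed

\subsection{Proof of Theorem \ref{thm:local}}\label{sec:local}

Each sketch is independent of the past. By Lemma~\ref{lem:embed}, \eqref{eq:embed} holds for all $t=0,\dots,T$ except with probability at most $\frac12(T+1)d^{-\tau}\le Td^{-\tau}$. Assume that it does.

Let $\Delta=w-w^*$, and suppose that $\|\Delta\|\le\gamma/(8L)$. Assumption 4 gives $\frac78\gamma I\preceq H\preceq\frac98\Lambda I$. Since $\epsilon\le\frac18$, it follows that $\hh\succeq\frac34\gamma I$. Taking $x=-\Delta$ in \eqref{eq:taylor} gives $g=\bar H\Delta$, so
\[
\|w_{t+1}-w^*\|=\|\hh^{-1}(\hh-\bar H)\Delta\|\le\frac4{3\gamma}\Big(\frac98\epsilon\Lambda+\frac L2\|\Delta\|\Big)\|\Delta\| .
\]
This is the stated inequality. Its right side is at most $(\frac3{16}+\frac1{12})\|\Delta\|\le\gamma/(8L)$, so the argument applies at the next iterate too.\qed

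\subsection{Proof of Theorem \ref{thm:weak}}\label{sec:weak}

Let $\tg=\hh\hh^\dagger g=-\hh p$ be the orthogonal projection of $g$ onto the range of $\hh$. Since $p^T\hh g=-\|\tg\|^2$, the test \eqref{eq:ls2} reads
\begin{equation}\label{eq:test}
\|\nabla f(w+ap)\|^2\le\|g\|^2-2a\beta\|\tg\|^2 .
\end{equation}
Thus the gradient norm never increases, whatever sketches are drawn, and $\|g\|\le\|g_0\|$.

Now assume \eqref{eq:embed} at the current step, and note that $\epsilon\le1/2$. By \eqref{eq:range}, $p$ and $\tg$ lie in the range of $H$, and $g-\tg$ lies in its kernel. On that range $\hh\succeq\frac\eta2I$, so $\|p\|\le2\|\tg\|/\eta$. Consequently
\[
g^THp=\tg^THp=-\|\tg\|^2+\tg^T(H-\hh)p\le-\Big(1-\frac{2\epsilon M}\eta\Big)\|\tg\|^2 .
\]
Take $x=ap$ in \eqref{eq:taylor}, with $a\ge0$, and expand the square. Since $\|\bar H\|\le M$,
\begin{align*}
\|\nabla f(w+ap)\|^2
&=\|g\|^2+2a\,g^THp+2a\,g^T(\bar H-H)p+a^2\|\bar Hp\|^2\\
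&\le\|g\|^2+2a\,g^THp+a^2\big(L\|g\|+M^2\big)\|p\|^2\\
&\le\|g\|^2-2a\Big[1-\frac{2\epsilon M}\eta-\frac{2aQ}{\eta^2}\Big]\|\tg\|^2 .
\end{align*}
At $a=\bar\alpha$ the bracket equals $\beta$, so $\bar\alpha$ passes the test \eqref{eq:test}. Also $0\le\bar\alpha\le\eta^2/(2M^2)\le1$, and hence $\alpha_t\ge\bar\alpha$. Because the two ranges coincide, Assumption 6 says that $\|\tg\|^2\ge\nu\|g\|^2$. Inserting these two bounds into \eqref{eq:test} at $a=\alpha_t$ gives \eqref{eq:rate}.\qed

\section{Conclusions}

All three guarantees for OverSketched Newton follow in a few lines from the relative bound \eqref{eq:embed}, and that bound follows from a stopped martingale. The deterministic arguments apply to any Hessian approximation satisfying \eqref{eq:embed}. The martingale argument uses fully independent hashing, as in the definition of OverSketch, and does not recover the limited-independence version of the embedding theorem in \cite{nn}.

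\end{document}
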